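# Random Stabilizer Tensor Networks with Nontrivial Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian random tensor network with two competing minimal cuts and bounded link spectra, the entanglement spectrum is a free product. We ask what replaces this law when the tensors are random stabilizer states. Our links consist of qubits, and their entanglement spectra, rescaled by the bond dimension, are bounded and convergent. On any connected graph, the boundary spectrum converges in probability to a deterministic law if and only if the links between any two nested minimal cuts have diverging stabilizer entropy. The law is then the same as for Gaussian tensors. For exactly two non-intersecting minimal cuts, and links with pseudorandomly ordered Schmidt coefficients in the standard basis, we determine the random limit. It combines classical and free convolution and depends on an integer with the Cohen–Lenstra distribution. The proof rests on a freeness theorem for the multiqubit Clifford group. In particular, a bounded sequence of Hermitian matrices is asymptotically free from its conjugate by a random Clifford unitary exactly when, for each of its powers, the largest non-identity Pauli coefficient tends to zero.

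## 1 Introduction

A random tensor network state is built by placing entangled link states on the edges of a graph and projecting the bulk vertices onto random vectors. At large bond dimension $D$, the entropy of a boundary region $A$ is given by a minimal cut, which makes these states a model for holography [HNQ+16]. Cheng, Lancien, Penington, Walter and Witteveen [CLP+22] studied links that are not maximally entangled. Suppose the link spectra are of order $1/D$ and there are two non-intersecting minimal cuts of equal dimension, with limiting spectra $\mu_1$ and $\mu_2$. They proved that the rescaled spectrum of $\rho_A$ converges to

$$\mathrm{MP}(1)\boxtimes\mu_1\boxtimes\mu_2, \tag{1.1}$$

where $\mathrm{MP}(1)$ is the Marchenko–Pastur law and $\boxtimes$ is free multiplicative convolution. This limit does not see the Schmidt bases, or any link away from the cuts. A related formula for JT gravity appears in [Wan22], and flat links with more minimal cuts are treated in [FLN24, HN25].

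Gaussian tensors are often replaced by random stabilizer states, which have short classical descriptions [HNQ+16, NW20]. It is noted in [CLP+22, Section 2.3] that second-moment arguments survive this replacement, whereas the derivation of (1.1) does not. With standard maximally entangled links the outcome is clear: the boundary state is a stabilizer state, so its spectrum is flat. We ask what the spectrum is when the tensors are stabilizer states and the links are nontrivial.

The answer depends on the links lying *between* minimal cuts, through their stabilizer entropy [LOH22]. Our first main result, Theorem 3.3, allows any arrangement of minimal cuts and any Schmidt bases.

**Theorem (Informal).** *Consider multiqubit links with bounded, convergent rescaled spectra. The rescaled spectrum of $\rho_A$ converges in probability to a deterministic law if and only if, for all minimal cuts $\Gamma\subsetneq\Gamma'$, the total stabilizer entropy of the links inside $\Gamma'\setminus\Gamma$ diverges. In that case the limit is the same as for Gaussian tensors.*

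The links in [CLP+22] are written with Schmidt decomposition in the standard basis. For such links the criterion fails as soon as there are two minimal cuts. Our second main result, Theorem 5.3, finds the random limit when the Schmidt coefficients are ordered pseudorandomly. In the simplest case it reads as follows.

**Theorem (Informal).** *Suppose there are exactly two minimal cuts, which do not intersect and have a single vertex between them. For pseudorandom links in the standard basis, the rescaled spectrum converges in distribution to the random measure*

$$\Big(1-\frac1d\Big)\delta_0+\frac1d\,\mathrm{Dil}_{1/d}\big(\mu_1^{*d}\boxtimes\mu_2^{*d}\big),\qquad d=2^\kappa. \tag{1.2}$$

*Here $*$ is classical convolution, $\mathrm{Dil}_{1/d}$ is dilation by $1/d$, and $\kappa$ has the Cohen–Lenstra distribution*

$$\Pr[\kappa=j]=p_j:=2^{-j^2}\,\frac{\prod_{i\ge1}(1-2^{-i})}{\prod_{i=1}^j(1-2^{-i})^2},\qquad j\ge0. \tag{1.3}$$

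Thus with probability $p_0\approx0.289$ the Marchenko–Pastur factor is absent. If there are links between the two cuts, the limit interpolates between (1.2) and (1.1). The parameter is the fidelity of those links with the maximally entangled state.

The free convolution in (1.2) needs an explanation, because the Clifford group is not even a unitary 4-design [ZKGG16]. Call a bounded sequence of matrices *diffuse* if its largest non-identity Pauli coefficient tends to zero. Our third main result, Theorem 4.2, does not involve networks.

**Theorem (Informal).** *Take two families of multiqubit matrices in each of which every monomial is diffuse. Conjugating one family by a random Clifford unitary makes them asymptotically free. A bounded Hermitian sequence is asymptotically free from its own conjugate if and only if all its powers are diffuse.*

Asymptotic freeness is known for Haar unitaries [Voi91], for ensembles built from random signed permutations and Hadamard matrices [AF14], and for certain observables under random matrix product unitaries [DDH+25]. A Clifford unitary uses only $O(\log^2D)$ random bits, so the matrices must supply what the ensemble lacks. We need no rate of decay for their Pauli coefficients.

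All three proofs start from the description of the Clifford commutant by Gross, Nezami and Walter [GNW21]; see also [BEL+25]. It is well established that non-stabilizer resources bring Clifford ensembles closer to the Haar measure. This has been shown for purity fluctuations [LOZH21], for output distributions of doped matrix product states [MCDT25], and for circuits with added magic gates [ZVGB25]. Closest to our first result is the theorem of Bittel and Leone [BL25] that stabilizer entropy controls how well a global Clifford orbit approximates a design. A network has only local Clifford symmetry, and its links alter the cost of domain walls. We have to bound those costs and identify the links whose stabilizer entropy matters.

Section 2 sets up the replica trick, and Section 3 proves the criterion. Section 4 proves the freeness theorem, and Section 5 uses it to compute the random limit.

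### 1.1 Notation and conventions

We put $D=2^n$ and take limits as $n\to\infty$. Implicit constants may depend on the graph, the number of replicas and the uniform norm bounds, but not on $n$.

We write $\overline{\mathrm{tr}}$ for the normalized trace and use normalized Schatten norms, $\|X\|_q^q=\overline{\mathrm{tr}}\,|X|^q$. Pauli operators are taken Hermitian. We set $\hat X(P)=\overline{\mathrm{tr}}[PX]$, so that $\sum_P|\hat X(P)|^2=\|X\|_2^2$. Bold letters denote tensor products over replicas, as in $\mathbf X=X_1\otimes\dots\otimes X_k$. For $\pi\in S_k$, let $C(\pi)$ be its list of cycle lengths, $c(\pi)$ its number of cycles, and $|\pi|=k-c(\pi)$.

The *stabilizer purity* of a vector $\xi$ on $r$ qubits is

$$\zeta(\xi)=2^{-r}\sum_P\langle\xi|P|\xi\rangle^4 .$$

It is at most one if $\|\xi\|\le1$. It is multiplicative under tensor products, and invariant under Clifford unitaries and complex conjugation. The *stabilizer entropy* of a unit vector is $-\log\zeta(\xi)$.

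## 2 Random stabilizer tensor network states

Fix a finite connected graph $G=(V,E)$ without loops, with $V=V_b\sqcup V_\partial$. Split the boundary into nonempty sets $A$ and $\bar A$. A cut is a set $\Gamma\subset V$ with $\Gamma\cap V_\partial=A$, and $\gamma$ denotes the set of edges leaving it. Let $m$ be the least value of $|\gamma|$, and put $N=D^m$.

Every half-edge carries $n$ qubits. The link states are unit vectors

$$|\phi_e\rangle=(L_e\otimes I)|\Phi\rangle,\qquad |\Phi\rangle=D^{-1/2}\sum_{x\in\mathbb F_2^n}|xx\rangle .$$

Reversing an edge transposes $L_e$. Throughout we assume that

$$\sup_n\|L_e\|_\infty<\infty\quad\text{and the eigenvalue distribution of }L_eL_e^\dagger\text{ converges to a law }\mu_e. \tag{2.1}$$

This is the bounded regime of [CLP+22], with the added requirement of a uniform bound. For $W\subset V$, let $\phi_W$ be the product of the links with both ends in $W$. An empty product has $\zeta=1$.

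At each bulk vertex $x$, of dimension $D_x$, let $|\psi_x\rangle$ be $\sqrt{D_x}$ times an independent uniformly random stabilizer state. The boundary state is $|\rho\rangle=\big(\bigotimes_{x\in V_b}\langle\psi_x|\big)\bigotimes_e|\phi_e\rangle$. Its marginal $\rho_A$ has rank at most $N$. With eigenvalues in decreasing order, we study

$$\mu_A^{(n)}=\frac1N\sum_{i=1}^N\delta_{N\lambda_i(\rho_A)},\qquad m_{A,k}=\int x^k\,d\mu_A^{(n)}=N^{k-1}\operatorname{tr}[\rho_A^k].$$

### 2.1 The Clifford commutant

Let $\Sigma_k$ be the set of $k$-dimensional subspaces $T\subset\mathbb F_2^k\oplus\mathbb F_2^k$ that contain the all-ones vector and whose elements $(x,y)$ have Hamming weights $|x|\equiv|y|\pmod 4$. Each such $T$ is a self-dual code. On $k$ copies of $n$ qubits, put

$$R(T)=\Big(\sum_{(x,y)\in T}|x\rangle\langle y|\Big)^{\otimes n}.$$

This family includes the permutation operators, and it is closed under adjoints and under multiplication by permutations. We use the following facts.

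1. The $R(T)$ commute with $U^{\otimes k}$ for all Clifford unitaries $U$. For $n\ge k-1$ they form a basis of the commutant [GNW21, Theorem 4.3]. In particular $\langle s^{\otimes k}|R(T)|s^{\otimes k}\rangle=1$ for every stabilizer state $s$.
2. A uniformly random stabilizer state satisfies [GNW21, Section 5.1]
$$\mathbb E\,|s\rangle\langle s|^{\otimes k}=\frac{1}{D\prod_{j=0}^{k-2}(D+2^j)}\sum_{T\in\Sigma_k}R(T). \tag{2.2}$$
3. For $k\le3$ we have $\Sigma_k=S_k$. For $k=4$ the remaining six operators are $R(\sigma)\Omega$ with $\sigma\in S_3$, where $\Omega=D^{-1}\sum_PP^{\otimes4}$. Moreover $\Omega R((12)(34))=\Omega$ [ZKGG16, GNW21].

Counting entries gives $\overline{\mathrm{tr}}[R(T)^\dagger R(T')]=D^{-\delta(T,T')}$, where $\delta(T,T')=k-\dim(T\cap T')$ is a metric. The orthogonal projection onto $R(T)$ is therefore

$$E_T(B)=\overline{\mathrm{tr}}[R(T)^\dagger B]\,R(T).$$

The next observation replaces the counting of cycles in most of our estimates.

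**Lemma 2.1.** *The map $E_T$ is a convex combination of maps $B\mapsto\mathbf PB\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ are tensor products of $k$ unitaries.*

*Proof.* Identify $|x\rangle\langle y|$ with $|x\rangle|y\rangle$. Then $E_T$ becomes the projector onto the unit vector $|T\rangle$ that is the uniform superposition over $T^n$. This is a stabilizer state on $2k$ registers. Its projector is the average of its stabilizer group, whose elements are products over the registers. ∎

**Lemma 2.2.** *Let $X_1,\dots,X_4$ be contractions. Then $\operatorname{tr}[\Omega\mathbf X]=D^3\sum_P\prod_i\hat X_i(P)$. If $T\in\Sigma_4$ and $R(T)$ is not the identity, a transposition or $\Omega$, then $|\operatorname{tr}[R(T)\mathbf X]|\le D^2$.*

*Proof.* The formula follows from the definition of $\Omega$. The permutations in question have at most two cycles. For $R(\sigma)\Omega$, expand $\Omega$ and bound the trace along the nontrivial cycle of $\sigma$ by $D$. Up to relabeling, a transposition gives at most $D^2\sum_P|\hat X_3(P)\hat X_4(P)|$, and a 3-cycle gives at most $D\sum_P|\hat X_4(P)|$. Both are at most $D^2$ by Cauchy–Schwarz. ∎

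### 2.2 The replica trick

Let $\pi\in S_k$. Applying (2.2) at every bulk vertex gives

$$\mathbb E\prod_{l\in C(\pi)}m_{A,l}=\big(1+O(D^{-1})\big)\,N^{|\pi|}\sum_{\{T_x\}}\ \prod_{e=(xy)}w_e(T_x,T_y). \tag{2.3}$$

The sum runs over labels $T_x\in\Sigma_k$ equal to $\pi$ on $A$ and to $\mathrm{id}$ on $\bar A$. The edge weights are

$$w_e(T,T')=\langle\boldsymbol\phi_e|R(T)\otimes R(T')|\boldsymbol\phi_e\rangle=\overline{\mathrm{tr}}\big[R(T')^\dagger\mathbf L_e^\dagger R(T)\mathbf L_e\big].$$

We allow each cycle of $\pi$ to use its own links, subject to (2.1). Then (2.3) gives joint moments of several networks with the same tensors. For Gaussian tensors the formula holds with labels restricted to $S_k$.

The weights can be complex and depend on the Schmidt bases. The following two bounds hold regardless.

**Lemma 2.3.**

*(a) We have $w_e(T,T')=O(1)$, and $w_e(T,T')=O(D^{-1})$ if $T\ne T'$.*

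*(b) The product of the weights along a path from $A$ to $\bar A$ is $O(D^{-|\pi|})$.*

*Proof.* (a) The weight is the matrix element between $|T\rangle$ and $|T'\rangle$ of a bounded operator that is a product over the $2k$ registers. This gives the first bound.

For a set $I$ of coordinates, let $T_I$ consist of the vectors of $T$ supported in $I$. By self-duality, the projection of $T$ to $I$ is the orthogonal complement of $T_I$. Hence $|T\rangle$ has flat Schmidt spectrum of rank $D^{|I|-2\dim T_I}$ across $I$.

If $T\neq T'$, choose $v$ of least weight in their symmetric difference, say $v\in T\setminus T'$, and let $I$ be its support. Every other vector supported in $I$ has smaller weight, so $T'_I\subsetneq T_I$. The Schmidt rank of $|T\rangle$ is thus smaller than that of $|T'\rangle$ by a factor of at least $D^2$. A product operator cannot increase it, so the overlap is $O(D^{-1})$.

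(b) Let the labels on the path be $\pi,T_1,\dots,T_{l-1},\mathrm{id}$. Put $\mathcal L_i(B)=\mathbf L_{e_i}^\dagger B\mathbf L_{e_i}$, with edges oriented along the path. The product of the weights is

$$\overline{\mathrm{tr}}\big[\mathcal L_lE_{T_{l-1}}\cdots\mathcal L_2E_{T_1}\mathcal L_1(R(\pi))\big].$$

By Lemma 2.1 this is an average of numbers $\overline{\mathrm{tr}}[\mathbf XR(\pi)\mathbf Y]$ with bounded $X_i,Y_i$. Each is $O(D^{c(\pi)-k})$. ∎

### 2.3 Minimal cuts and dominant configurations

By submodularity, minimal cuts are closed under union and intersection. Fix a maximal chain $\Gamma_1\subsetneq\dots\subsetneq\Gamma_{\ell+1}$ of minimal cuts. It divides $V$ into parts: the set $\Gamma_1$, the *layers* $W_i=\Gamma_{i+1}\setminus\Gamma_i$, and the set $V\setminus\Gamma_{\ell+1}$.

Label these parts by $\pi,T_1,\dots,T_\ell,\mathrm{id}$. Let $\Theta(T_1,\dots,T_\ell)$ be $N^{|\pi|}$ times the product of the weights of the edges joining different parts. Put $\chi_i(T)=\langle\boldsymbol\phi_{W_i}|R(T)|\boldsymbol\phi_{W_i}\rangle$.

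**Proposition 2.4.** *The quantities $\Theta$ and $\chi_i$ are bounded, and*

$$\mathbb E\prod_{l\in C(\pi)}m_{A,l}=\sum_{T_1,\dots,T_\ell\in\Sigma_k}\Theta(T_1,\dots,T_\ell)\prod_{i=1}^\ell\chi_i(T_i)+O(D^{-1}). \tag{2.4}$$

*For Gaussian tensors the same holds with $S_k$ in place of $\Sigma_k$.*

*Proof.* By Menger's theorem there are $m$ edge-disjoint paths from $A$ to $\bar A$. Lemma 2.3 then shows that each term of (2.3), including the factor $N^{|\pi|}$, is $O(1)$. If an edge $(xy)$ lies in no minimal cut, the paths can be chosen to avoid it. Terms with $T_x\ne T_y$ are then $O(D^{-1})$.

No minimal cut $\Delta$ splits a part. Otherwise one of $\Delta\cap\Gamma_1$, $(\Delta\cap\Gamma_{i+1})\cup\Gamma_i$ and $\Delta\cup\Gamma_{\ell+1}$ would extend the chain. So we may restrict to labels that agree across every edge inside a part.

Each component of $\Gamma_1$ meets $A$, since removing a component that does not would give a smaller cut. Likewise each component of $V\setminus\Gamma_{\ell+1}$ meets $\bar A$. Each layer is connected. Indeed, if $W_i=W'\sqcup W''$ with no edge between the pieces, the cuts $\Gamma_i\cup W'$ and $\Gamma_i\cup W''$ have $2m$ edges in total. Both would be minimal, contradicting maximality of the chain.

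The remaining configurations are those in (2.4), and edges inside the two outer parts have weight one. The $\chi_i$ are bounded by Lemma 2.3(a). Finally, $\Theta$ is a term of (2.3) for the network whose links inside layers are replaced by $\Phi$, so it is bounded too. ∎

## 3 Link states with unbounded stabilizer entropy

By Proposition 2.4, stabilizer and Gaussian networks differ only through layers whose label is not a permutation. We first bound these terms, and then show that they cannot cancel in the variance of the purity.

Call a vector of weight two in $T\in\Sigma_k$ a *pair*. It has one coordinate in each half of $\mathbb F_2^{2k}$. Since $T$ is self-dual, its pairs are disjoint, and $T$ is the direct sum of its pairs and an element of some $\Sigma_{k'}$ on the other coordinates. It is a permutation exactly when all coordinates are paired. The next lemma is a variant of [BL25, Theorem 2] that allows different vectors in different registers.

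**Lemma 3.1.** *Let $\xi_1,\dots,\xi_{2k}$ be vectors on $r$ qubits of norm at most one. If coordinate $j$ belongs to no pair of $T$, then*

$$|\langle\xi_1\otimes\dots\otimes\xi_k|R(T)|\xi_{k+1}\otimes\dots\otimes\xi_{2k}\rangle|\le\zeta(\xi_j)^{1/8}.$$

*Proof.* By homogeneity we may take unit vectors. Coordinate $j$ does not vanish on $T$, so it belongs to a set $I$ of $k$ coordinates that parametrize $T$. Ordering $I$ first, write $T=\{(x,Ox)\}$. Self-duality gives $O^{\mathsf T}O=1$.

After conjugating some of the vectors, the matrix element equals $\langle\bigotimes_{i\in I}\xi_i|\mathcal V|\bigotimes_{i\notin I}\xi_i\rangle$. Here $\mathcal V$ is the unitary that applies $|y\rangle\mapsto|O^{\mathsf T}y\rangle$ at each of the $r$ qubit positions. Its squared modulus is at most $\langle\xi_j|\sigma|\xi_j\rangle$, where $\sigma$ is the marginal of $\mathcal V\bigotimes_{i\notin I}\xi_i$ on register $j$.

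Let $J$ be the support of column $j$ of $O$. Its size is odd and is not one, so $|J|\ge3$. Conjugation by $\mathcal V$ pulls a Pauli operator $P$ on register $j$ back to $\pm P^{\otimes J}$. Hence

$$\langle\xi_j|\sigma|\xi_j\rangle\le2^{-r}\sum_P|\langle\xi_j|P|\xi_j\rangle|\prod_{i\in J}|\langle\xi_i|P|\xi_i\rangle|\le\zeta(\xi_j)^{1/4}.$$

In the last step we kept three factors from $J$ and used Hölder's inequality. ∎

We also need the Gaussian limit for a general arrangement of cuts. The argument is that of [CLP+22, Proposition 3.3].

**Lemma 3.2.** *For Gaussian tensors, $m_{A,k}$ converges in $L^2$ to the $k$-th moment of a compactly supported probability measure $\mu_A^{\mathrm G}$.*

*Proof.* For permutations, $w_e(\sigma,\sigma')=D^{-|\sigma^{-1}\sigma'|}\prod_{l\in C(\sigma^{-1}\sigma')}\overline{\mathrm{tr}}[(L_eL_e^\dagger)^l]$. So every term of (2.3) converges. Fix $m$ edge-disjoint paths. A term survives only if its labels follow a Cayley geodesic along each path and agree across all other edges. As $G$ is connected, every label then lies on a geodesic from $\pi$ to $\mathrm{id}$.

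If $\pi$ is a $k$-cycle there are at most $4^k$ such labels, so the limiting moments grow at most exponentially. If $\pi$ consists of two disjoint $k$-cycles, the labels lie in $S_k\times S_k$ and the sum factorizes. Hence the variances tend to zero. ∎

For two non-intersecting minimal cuts, $\mu_A^{\mathrm G}$ is the law (1.1) [CLP+22, Theorem 3.4].

**Theorem 3.3.** *For random stabilizer tensors and links satisfying (2.1), the following are equivalent.*

*(i) $\mu_A^{(n)}$ converges weakly, in probability, to $\mu_A^{\mathrm G}$.*

*(ii) $\mu_A^{(n)}$ converges weakly, in probability, to some deterministic probability measure.*

*(iii) $\zeta(\phi_{\Gamma'\setminus\Gamma})\to0$ for all minimal cuts $\Gamma\subsetneq\Gamma'$.*

*Proof.* Assume (iii). In (2.4) we have $\chi_i(T)=1$ for permutations, and $\chi_i(T)\to0$ otherwise by Lemma 3.1. The mean and variance of each $m_{A,k}$ therefore have their Gaussian limits. The method of moments gives (i), which implies (ii).

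For the remaining implication we show that

$$\operatorname{Var}(m_{A,2})\ge\zeta(\phi_{\Gamma'\setminus\Gamma})-O(D^{-1}). \tag{3.1}$$

Take $\pi=(12)(34)$ in (2.3) and fix $m$ edge-disjoint paths. By Lemma 2.3, a term is $O(D^{-1})$ if the label changes across an edge outside the paths, or if some path has weight $O(D^{-3})$. We discard these terms.

On each path the label now changes at most twice. It goes from $\pi$ to $\mathrm{id}$ either directly or through a single other label $T$. In the second case the two changes have weights

$$w_e(\pi,T)=D^{-4}\operatorname{tr}[R(T)^\dagger R(\pi)(L_e^\dagger L_e)^{\otimes4}],\qquad w_{e'}(T,\mathrm{id})=D^{-4}\operatorname{tr}[R(T)(L_{e'}L_{e'}^\dagger)^{\otimes4}].$$

By Lemma 2.2 their product is $O(D^{-3})$ unless each of $R(T)$ and $R(T)^\dagger R(\pi)$ is a transposition or $\Omega$. So $T$ is $(12)$, $(34)$ or the label of $\Omega$.

All the weights that remain are nonnegative. This is clear between permutations, and $w_e(\pi,\mathrm{id})\ge D^{-2}$. The other weights are

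$$w_e(\Omega,\Omega)=\zeta(\phi_e),\qquad w_e(\pi,\Omega)\ge D^{-1},\qquad w_e(\Omega,\mathrm{id})\ge D^{-1}.$$

The inequalities hold because each of these two weights is $D^{-1}$ times a sum of fourth powers of real Pauli coefficients, and the identity coefficient is one.

Configurations with labels in $S_2\times S_2$ sum to $(\mathbb E\,m_{A,2})^2+O(D^{-1})$. The configuration with $\pi$ on $\Gamma$, $\Omega$ on $\Gamma'\setminus\Gamma$ and $\mathrm{id}$ elsewhere contributes at least $N^2D^{-|\gamma|-|\gamma'|}\zeta(\phi_{\Gamma'\setminus\Gamma})=\zeta(\phi_{\Gamma'\setminus\Gamma})$. This proves (3.1).

Now assume (ii). For fixed $K$, the integral $\int\min(x^2,K)\,d\mu_A^{(n)}$ converges in $L^2$ to a constant. Its $L^2$ distance from $m_{A,2}$ is at most $(\mathbb E\,m_{A,6}/K)^{1/2}$, and $\mathbb E\,m_{A,6}$ is bounded by Proposition 2.4. So $\operatorname{Var}(m_{A,2})\to0$, and (3.1) gives (iii). ∎

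*Remark 3.4.* The criterion cannot be read off from the link spectra. The link with $L_e=\mathrm{diag}(1,e^{i\pi/4})^{\otimes n}$ is maximally entangled and has $\zeta(\phi_e)=(3/4)^n$. If there are exactly two non-intersecting minimal cuts, one such link between them restores (1.1).

In contrast, let $g$ be a real function on $\mathbb F_2^r$ and $\eta=2^{-r/2}\sum_xg(x)|xx\rangle$. Clearing the second register with controlled-NOT gates gives the familiar Gowers norm formula

$$\zeta(\eta)=\mathbb E_a\sum_b\big|\mathbb E_x\,g(x)g(x+a)(-1)^{b\cdot x}\big|^4=\mathbb E_{x,h_1,h_2,h_3}\prod_{\omega\in\mathbb F_2^3}g(x+\omega\cdot h). \tag{3.2}$$

Keeping only $b=0$ shows that $\zeta(\eta)\ge(\mathbb E g)^8$. If $L_e=\mathrm{diag}(g)$ with $g\ge0$, then $\mathbb Eg\ge\|L_e\|_\infty^{-1}$. For such links there is no deterministic limit once there are two minimal cuts.

## 4 Random Clifford unitaries and free independence

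This section uses only Section 2.1. Let $U$ be a uniformly random Clifford unitary on $n$ qubits, and write $\tilde Y=UYU^\dagger$. A deterministic sequence $X$ of $D\times D$ matrices is *diffuse* if

$$\sup_n\|X\|_\infty<\infty\qquad\text{and}\qquad\max_{P\ne I}|\hat X(P)|\to0.$$

Two families are *asymptotically free* if every alternating product of centered polynomials in them has normalized trace tending to zero in probability.

We will expand such traces in the commutant and show that each term is bounded. To make the terms small, we cut the matrices into $d\times d$ arrays of blocks and apply the same bound to the blocks. This gains a power of $d$, provided the blocks have size $O(d^{-1/2})$.

### 4.1 The Clifford twirl

The twirl $B\mapsto\mathbb E\,U^{\otimes k}BU^{\dagger\otimes k}$ is the orthogonal projection onto the span of the $R(T)$. Their Gram matrix has entries $D^{-\delta(T,T')}$. By the Neumann series and the triangle inequality for $\delta$, its inverse has entries $O(D^{-\delta(T,T')})$. So the twirl equals $\sum_{T,T'}c_{TT'}E_TE_{T'}$ with $c_{TT'}=O(1)$. For $\pi\in S_k$ we obtain

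$$D^{-c(\pi)}\,\mathbb E\operatorname{tr}[R(\pi)\mathbf X\tilde{\mathbf Y}]=\sum_{T,T'}c_{TT'}\,\Xi^\pi_{T,T'}(\mathbf X,\mathbf Y), \tag{4.1}$$

where

$$\begin{aligned}\Xi^\pi_{T,T'}(\mathbf X,\mathbf Y)&=D^{-c(\pi)}\operatorname{tr}[R(\pi)\mathbf X\,E_TE_{T'}(\mathbf Y)]\\&=D^{-c(\pi)-k-\delta(T,T')}\operatorname{tr}[R(T)R(\pi)\mathbf X]\,\operatorname{tr}[R(T')^\dagger\mathbf Y].\end{aligned}\tag{4.2}$$

By Lemma 2.1, the first line is an average of products of normalized traces in which each $X_i$ and $Y_i$ occurs once, between unitaries. Hölder's inequality gives

$$|\Xi^\pi_{T,T'}(\mathbf X,\mathbf Y)|\le\prod_i\|X_i\|_{p_i}\|Y_i\|_{q_i}\qquad\text{if }\sum_i\big(p_i^{-1}+q_i^{-1}\big)\le1. \tag{4.3}$$

### 4.2 Blocks of a diffuse matrix

Fix $d=2^s$ and write $\mathbb C^D=\mathbb C^d\otimes\mathbb C^{D/d}$. For $a,b\in\mathbb F_2^s$, define the random blocks

$$X^{ab}=(\langle a|\otimes I)\,U^\dagger XU\,(|b\rangle\otimes I).$$

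Their norms are normalized in dimension $D/d$. The operator $R(T)$ commutes with $U^{\otimes k}$, and its factor on the first $s$ qubits has $d^k$ nonzero entries, all equal to one. Thus for every $U$,

$$\operatorname{tr}[R(T)\mathbf X]=\sum_{(b,a)\in T^s}\operatorname{tr}\Big[R(T)\bigotimes_iX_i^{a_ib_i}\Big]. \tag{4.4}$$

The sum has $d^k$ terms, and on the right $R(T)$ acts on $n-s$ qubits per replica.

Let $\mathcal D$ be the set of traceless diffuse sequences of contractions. It is closed under adjoints.

**Proposition 4.1.** *For every even $q\ge4$ there is a constant $C_q$ such that, for all $X\in\mathcal D$ and all $d$,*

$$\limsup_{n\to\infty}\ \max_{a,b}\ \mathbb E\|X^{ab}\|_q^q\le C_q\,d^{-q/2}.$$

*Proof.* There are three steps.

1. Reduce the estimate to the vanishing of certain multilinear forms.
2. Check this vanishing directly for $q=4$.
3. Use the case $q=4$ to truncate one argument, and rule out an extremal counterexample for general $q$.

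Constants $C$ in this proof depend only on $q$.

*Step 1.* Let $\tau$ be the $q$-cycle with $\operatorname{tr}[R(\tau)\mathbf X]=\operatorname{tr}[X_1\cdots X_q]$. For $T\in\Sigma_q$ put $t(T)=q-\delta(T,\mathrm{id})$, so that $\operatorname{tr}R(T)=D^{t(T)}$. Define

$$\lambda_T(X_1,\dots,X_q)=\Xi^\tau_{T,T}(\mathbf X,I)=D^{t(T)-q-1}\operatorname{tr}[R(T)R(\tau)\mathbf X].$$

By (4.3), $|\lambda_T|\le1$ on contractions. With $\Pi_a=|a\rangle\langle a|\otimes I$ we have

$$\|X^{ab}\|_q^q=d\;\overline{\mathrm{tr}}\big[(X\tilde\Pi_bX^\dagger\tilde\Pi_a)^{q/2}\big].$$

Apply (4.1) with $\mathbf Y=(\Pi_b\otimes\Pi_a)^{\otimes q/2}$. Then $\operatorname{tr}[R(T')^\dagger\mathbf Y]$ is either $0$ or $(D/d)^{t(T')}$. Since $t(T')\le t(T)+\delta(T,T')$, the second line of (4.2) gives, for large $n$,

$$\mathbb E\|X^{ab}\|_q^q\le C\sum_Td^{1-t(T)}\,|\lambda_T(X,X^\dagger,\dots,X,X^\dagger)|. \tag{4.5}$$

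It therefore suffices to prove that

$$\lambda_T(X_1,\dots,X_q)\to0\qquad\text{whenever }t(T)\le q/2\text{ and }X_1,\dots,X_q\in\mathcal D. \tag{4.6}$$

*Step 2.* If $q=4$ and $t(T)\le2$, then $|\lambda_T|\le D^{-3}|\operatorname{tr}[R(T)R(\tau)\mathbf X]|$. The trace vanishes if $R(T)R(\tau)$ is the identity or a transposition, because the $X_i$ are traceless. If $R(T)R(\tau)=\Omega$, the bound is at most $\sum_P\prod_i|\hat X_i(P)|\le\max_P|\hat X_1(P)|$. In all other cases it is at most $D^{-1}$ by Lemma 2.2. This proves (4.6), and hence the proposition, for $q=4$.

*Step 3.* Suppose (4.6) fails for some $q$. Choose a counterexample $T,X_1,\dots,X_q$ with $t=t(T)$ as small as possible. The terms of (4.5) with a smaller value of $t(\cdot)$ tend to zero, so

$$\limsup_{n\to\infty}\max_{a,b}\mathbb E\|X^{ab}\|_q^q\le Cd^{1-t}\qquad\text{for all }X\in\mathcal D\text{ and all }d. \tag{4.7}$$

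Fix $K>0$. Form a matrix $X_1'$, depending on $U$, by replacing each singular value $\sigma$ of each block of $X_1$ with $\min(\sigma,Kd^{-1/2})$. From $(\sigma-\theta)_+^2\le\sigma^4/\theta^2$ we get

$$\|X_1-X_1'\|_2^2=\frac1d\sum_{a,b}\|(X_1-X_1')^{ab}\|_2^2\le K^{-2}\sum_{a,b}\|X_1^{ab}\|_4^4 .$$

By Step 2, the expectation of the right side has upper limit at most $C/K^2$. By (4.3), replacing $X_1$ with $X_1'$ changes $\lambda_T$ by at most $\|X_1-X_1'\|_2$.

Next apply (4.4), and then (4.3) in dimension $D/d$:

$$|\lambda_T(X_1',X_2,\dots,X_q)|\le d^{\,t-q-1}\sum Kd^{-1/2}\prod_{i=2}^q\|X_i^{a_ib_i}\|_q .$$

The sum has $d^q$ terms. By Hölder's inequality and (4.7), the expectation of the right side has upper limit at most

$$CK\,d^{\,t-1}\,d^{-1/2}\,d^{(1-t)(q-1)/q}=CK\,d^{(t-1)/q-1/2}\le CK\,d^{-1/q},$$

where we used $t\le q/2$. The number $\lambda_T(X_1,\dots,X_q)$ does not depend on $U$, $d$ or $K$, and we have shown that

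$$\limsup_{n\to\infty}|\lambda_T(X_1,\dots,X_q)|\le C\big(K^{-1}+Kd^{-1/q}\big).$$

Letting $d\to\infty$ and then $K\to\infty$ contradicts the choice of counterexample. ∎

### 4.3 A criterion for asymptotic freeness

**Theorem 4.2.**

*(a) If $X_1,\dots,X_l,Y_1,\dots,Y_l$ are traceless and diffuse, then*

$$\mathbb E\,\big|\overline{\mathrm{tr}}[X_1\tilde Y_1\cdots X_l\tilde Y_l]\big|^2\to0 .$$

*(b) If $X$ and $Y$ are bounded, traceless and Hermitian, then*

$$\mathbb E\,\big|\overline{\mathrm{tr}}[X\tilde YX\tilde Y]\big|^2\ge\sum_P\hat X(P)^4\sum_Q\hat Y(Q)^4-O(D^{-2}).$$

*Consequently, two families in each of which every monomial is diffuse become asymptotically free when one is conjugated by $U$. A bounded Hermitian sequence $X$ is asymptotically free from $\tilde X$ if and only if every power of $X$ is diffuse.*

*Proof.* (a) We may assume that all the matrices lie in $\mathcal D$. The quantity in (a) has the form (4.1) with $k=2l$ and $c(\pi)=2$, where the second cycle carries the adjoints. Expand both traces in the second line of (4.2) by (4.4), and apply (4.3) to the blocks with all exponents equal to $2k$. This gives

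$$|\Xi^\pi_{T,T'}(\mathbf X,\mathbf Y)|\le d^{-2-k}\sum\ \prod_{i=1}^k\|X_i^{a_ib_i}\|_{2k}\,\|Y_i^{a_i'b_i'}\|_{2k},$$

with $d^{2k}$ terms in the sum. The left side is deterministic. By Hölder's inequality and Proposition 4.1, the expectation of each product has upper limit at most $C_{2k}d^{-k}$. Hence $\limsup_n|\Xi^\pi_{T,T'}|\le C_{2k}d^{-2}$ for every $d$, which proves (a).

(b) Multiplying $U$ on the right by a uniformly random Pauli operator preserves its law. Averaging over that operator turns $Y\otimes Y$ into $\sum_Q\hat Y(Q)^2Q\otimes Q$. By Jensen's inequality, the left side of (b) is at least

$$\mathbb E\Big(\sum_{P,Q\ne I}\hat X(P)^2\hat Y(Q)^2\,\epsilon(P,\tilde Q)\Big)^2,$$

where $\epsilon=\pm1$ is the commutation sign. We claim that $\mathbb E\,\epsilon(P,\tilde Q)\epsilon(P',\tilde Q')=O(D^{-2})$ unless $(P,Q)=(P',Q')$.

If $Q=Q'$ and $P\ne P'$, the expectation is $-1/(D^2-1)$. If $Q\ne Q'$, then up to signs $(\tilde Q,\tilde Q')$ is uniform among the $(\frac12+o(1))D^4$ pairs of distinct non-identity Pauli operators with commutation sign $\epsilon_0=\epsilon(Q,Q')$. Orthogonality of characters gives

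$$\sum_{Q_1,Q_2}\tfrac12\big(1+\epsilon_0\,\epsilon(Q_1,Q_2)\big)\,\epsilon(P,Q_1)\,\epsilon(P',Q_2)=\pm\tfrac12D^2,$$

and only $O(D^2)$ pairs have to be removed from this sum. The claim follows, and expanding the square proves (b).

The sufficiency statements follow by applying (a) to centered polynomials. If $X^j$ is not diffuse, apply (b) with both matrices equal to $X^j-\overline{\mathrm{tr}}[X^j]I$. The resulting alternating trace is bounded and does not tend to zero in $L^2$, so it does not tend to zero in probability. ∎

*Remark 4.3.* It is not enough for one of the two families to be diffuse. If $X$ is any diagonal matrix of signs and $Y$ is a Pauli operator, then $(X\tilde Y)^4=I$ for every $U$. The same mechanism produces the classical convolution in the next section.

## 5 Link states in the standard basis

We now consider links $|\phi_e\rangle=D^{-1/2}\sum_x\sqrt{f_e(x)}\,|xx\rangle$, where $f_e\ge0$ has mean one. By Remark 3.4, two minimal cuts leave no deterministic limit. We describe the random limit, derive it for a single tensor, and then transfer it to a network.

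### 5.1 Pseudorandom spectra and the limiting law

**Definition 5.1.** A uniformly bounded sequence of real functions $f$ on $\mathbb F_2^r$, with $r\to\infty$, is *pseudorandom with law $\mu$* if the following holds for every $j$. For independent uniform $x,h_1,\dots,h_j$, the values $f(x+\omega\cdot h)$, $\omega\in\mathbb F_2^j$, converge in distribution to $2^j$ independent samples from $\mu$.

Any spectrum satisfying (2.1) is almost surely pseudorandom once it is listed in a uniformly random order. Indeed, each mixed moment in the definition has the right limiting mean and has variance $O(D^{-1})$, so Borel–Cantelli applies. The central limit theorem gives explicit examples: take $f(x)=\theta\big(n^{-1/2}\sum_i(-1)^{x_i}\big)$ with $\theta$ bounded and continuous. Pseudorandomness is preserved by continuous functions and by products over separate variables.

Let $\mu_1,\mu_2$ be compactly supported laws on $[0,\infty)$, let $d\ge1$ be an integer, and let $F\in[0,1]$. In a tracial probability space $(\mathcal A,\varphi)$, take commuting, classically independent variables $a_1,\dots,a_d$ with law $\mu_1$. Take $b_1,\dots,b_d$ in the same way with law $\mu_2$, and let the two families be free. In $M_d\otimes\mathcal A$, with its normalized trace, put

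$$a=\mathrm{diag}(a_1,\dots,a_d),\qquad b=\mathrm{diag}(b_1,\dots,b_d),\qquad s_{ij}=d^{-1/2}\ \text{ for all }i,j .$$

Adjoin a circular element $z$ of variance one that is free from $M_d\otimes\mathcal A$. We define $\nu_{d,F}$ as the law of $yy^*$, where

$$y=a^{1/2}\big(\sqrt F\,s+\sqrt{1-F}\,z\big)\,b^{1/2}. \tag{5.1}$$

It is compactly supported, and we denote its moments by $\mathsf m_k(d)$.

At $F=0$ this is the law (1.1) for every $d$. At $F=1$ it is the measure (1.2), because $s$ is $\sqrt d$ times the projection onto the all-ones vector.

### 5.2 A single tensor

Let $X$ and $Y$ be nonnegative diagonal $N\times N$ matrices whose diagonals are pseudorandom with laws $\mu_1$ and $\mu_2$. Let $S$ be the coefficient matrix of a uniformly random stabilizer state on $\mathbb C^N\otimes\mathbb C^N$, scaled so that $\|S\|_2=1$. Define $\tilde\kappa$ by $\operatorname{rank}S=N/2^{\tilde\kappa}$. Independently, let $Z$ have independent complex Gaussian entries of variance $1/N$. Put

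$$B=X^{1/2}\big(\sqrt F\,S+\sqrt{1-F}\,Z\big)Y^{1/2}.$$

**Proposition 5.2.** *We have $\Pr[\tilde\kappa=j]\to p_j$. Conditionally on $\tilde\kappa=j$, the moment $\overline{\mathrm{tr}}[(BB^\dagger)^k]$ converges in probability to $\mathsf m_k(2^j)$. Each $\mathsf m_k(d)$ is a polynomial in $d$ and $1/d$.*

*Proof.* The distribution of the rank is known [DP06], and we recall the count. Write $N=2^r$. Up to signs, the stabilizer group is a uniformly random Lagrangian in $\mathbb F_2^{2r}\oplus\mathbb F_2^{2r}$. One with $\tilde\kappa=j$ is specified by an isotropic $j$-dimensional subspace of each summand and an isomorphism of the two symplectic reductions. Since $|\mathrm{Sp}_{2l}(\mathbb F_2)|=2^{l(2l+1)}\prod_{i\le l}(1-4^{-i})$,

$$\Pr[\tilde\kappa=j]=\Big(\prod_{i=0}^{j-1}\frac{4^{r-i}-1}{2^{i+1}-1}\Big)^2\,\frac{|\mathrm{Sp}_{2r-2j}(\mathbb F_2)|}{\prod_{i=1}^{2r}(2^i+1)}\longrightarrow p_j .$$

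Condition on $\tilde\kappa=j$ and put $d=2^j$. Up to local Clifford unitaries, a bipartite stabilizer state is a product of Bell pairs and basis states [FCY+04]. By invariance we may therefore take

$$S=\sqrt d\,J_1UJ_2^\dagger .$$

Here $J_i=U_i(|0\rangle\otimes I)$ maps $\mathbb C^{N/d}$ into $\mathbb C^N$, and $U_1,U_2,U$ are independent uniformly random Clifford unitaries.

We first compute the compressions $J_1^\dagger X^lJ_1$. The range of $J_1$ is a stabilizer code with $j$ generators. Let $h_1,\dots,h_j\in\mathbb F_2^r$ be their bit-flip parts. Each nontrivial stabilizer is diagonal with probability $1/(N+1)$, so the $h_i$ are linearly independent with probability $1-o(1)$. Their law is invariant under $\mathrm{GL}_r(\mathbb F_2)$. It is thus within $o(1)$ in total variation of the law of independent uniform vectors.

Suppose they are linearly independent, with span $H$. The code has an orthonormal basis indexed by cosets of $H$, in which each vector is supported on its coset and has constant modulus there. Write $X=\mathrm{diag}(f)$. In this basis $J_1^\dagger X^lJ_1$ is diagonal, with entries $d^{-1}\sum_{h\in H}f(x+h)^l$.

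Any fixed polynomial in these compressions therefore equals $J_1^\dagger\mathrm{diag}(g_H)J_1$, where $g_H(x)$ is a fixed symmetric polynomial in the values of $f$ on $x+H$. Let $\bar g$ be the mean of that polynomial under $\mu_1^{\otimes d}$. Definition 5.1, used with $j+2$ directions, gives

$$\mathbb E_H\sum_v\big|\mathbb E_x(g_H(x)-\bar g)(-1)^{v\cdot x}\big|^4=\mathbb E_{H,x,h_1',h_2'}\prod_{\omega\in\mathbb F_2^2}\big(g_H(x+\omega\cdot h')-\bar g\big)\longrightarrow0 .$$

So the largest Pauli coefficient of $\mathrm{diag}(g_H-\bar g)$ tends to zero in probability. The same holds for its compression, because $d\,J_1PJ_1^\dagger$ is a sum of $d$ signed Pauli operators for every Pauli operator $P$.

The argument applies equally to $J_2$ and $Y$. Every subsequence thus has a further subsequence along which, almost surely, all polynomials in either family of compressions are diffuse and have the stated limiting traces. We apply Theorem 4.2(a) to $U$, conditionally on $J_1$ and $J_2$. With $\alpha_l=d^{-1}\sum_ia_i^l$ and $\beta_l=d^{-1}\sum_ib_i^l$, we find for $t\ge1$ that

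$$\overline{\mathrm{tr}}\big[X^{l_1}SY^{l_1'}S^\dagger\cdots X^{l_t}SY^{l_t'}S^\dagger\big]\longrightarrow d^{\,t-1}\varphi\big(\alpha_{l_1}\beta_{l_1'}\cdots\alpha_{l_t}\beta_{l_t'}\big) \tag{5.2}$$

in probability. The right side is the trace of the same word in $a,s,b$. The traces of powers of $X$ and $Y$ also converge to those of $a$ and $b$.

Finally, expand $\overline{\mathrm{tr}}[(BB^\dagger)^k]$ and use Wick's formula for $Z$ [MS17, Chapter 4]. Given the bounded matrices $X,S,Y$, the variance is $o(1)$. Up to $o(1)$, the mean is a sum over non-crossing pairings of the letters $Z$ with the letters $Z^\dagger$. A pairing is evaluated by repeatedly replacing an innermost $ZwZ^\dagger$ or $Z^\dagger wZ$ with $\overline{\mathrm{tr}}[w]$. Only powers of $X$, powers of $Y$ and the words in (5.2) arise. The same rule computes moments involving the free circular element $z$, so the limit is $\mathsf m_k(d)$.

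The mixed moments of the $\alpha_l$, and those of the $\beta_l$, are polynomials in $1/d$. Together with freeness and (5.2), this proves the last assertion. ∎

### 5.3 Two competing minimal cuts

Suppose there are exactly two minimal cuts $\Gamma_1\subsetneq\Gamma_2$, with $\gamma_1\cap\gamma_2=\emptyset$, and put $W=\Gamma_2\setminus\Gamma_1$. Let $\mu_i$ be the law of a product of independent samples from the $\mu_e$ with $e\in\gamma_i$. Set

$$F=\prod_{e\subset W}\Big(\int\sqrt x\,d\mu_e(x)\Big)^2 .$$

For links in the standard basis, this is the limit of $|\langle\Phi_W|\phi_W\rangle|^2$, where $\Phi_W$ has $\Phi$ on every edge inside $W$.

Let $\rho^0$ be the boundary state obtained from the *same tensors* with every link replaced by $\Phi$. It is a multiple of a stabilizer state. Define the integer $\kappa_n\ge0$ by $\operatorname{rank}\rho_A^0=N/2^{\kappa_n}$, with $\kappa_n=0$ if $\rho^0=0$. This integer carries all the randomness of the limit.

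**Theorem 5.3.** *Assume (2.1) and that there are exactly two minimal cuts, which do not intersect. Suppose that every link incident to $W$ is in the standard basis with $f_e$ pseudorandom. Then $\Pr[\kappa_n=j]\to p_j$ for all $j$, and for every bounded continuous $g$,*

$$\int g\,d\mu_A^{(n)}-\int g\,d\nu_{2^{\kappa_n},F}\longrightarrow0\qquad\text{in probability}.$$

*In particular, $\mu_A^{(n)}$ converges in distribution to the random measure $\nu_{2^\kappa,F}$, where $\kappa$ has law (1.3).*

*Proof.* We proceed in three steps.

1. Match the joint moments of the two networks with those of the single-tensor model.
2. Recover the law of $\kappa_n$ from its moments.
3. Show that $\kappa_n$ determines the limiting spectrum.

*Step 1.* In Section 5.2, take the diagonals of $X$ and $Y$ to be the products of the $f_e$ over $\gamma_1$ and over $\gamma_2$. Write $m_{A,l}^0$ for the moments belonging to $\rho^0$, and put

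$$\tilde m_l=\overline{\mathrm{tr}}[(BB^\dagger)^l],\qquad\tilde m_l^0=\overline{\mathrm{tr}}[(SS^\dagger)^l].$$

We claim that every mixed moment of $(m_{A,l},m^0_{A,l})_{l\ge1}$ agrees up to $o(1)$ with the same moment of $(\tilde m_l,\tilde m_l^0)_{l\ge1}$, and that both are bounded.

Represent the mixed moment by a permutation $\pi\in S_k$. Call a replica *marked* if it belongs to $\rho$ rather than $\rho^0$, and mark its two coordinates in $\mathbb F_2^{2k}$. Call a pair of $T$ marked if both its coordinates are. Let $u(T)$ count the marked coordinates that lie in no marked pair.

By Proposition 2.4, the network moment is $\sum_T\Theta(T)\chi(T)+O(D^{-1})$. Here $\chi(T)$ is the matrix element of $R(T)$ with $\phi_W$ on marked coordinates and $\Phi_W$ on the others. Write $\phi_W=\sqrt{F_n}\,\Phi_W+\eta$ with $\eta\perp\Phi_W$, so that $F_n\to F$. The amplitude function of $\eta$ is $\sqrt f-\mathbb E\sqrt f$, where $f=\prod_{e\subset W}f_e$. Pseudorandomness and (3.2) give $\zeta(\eta)\to0$.

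By Lemma 3.1, we may replace $\phi_W$ with $\sqrt{F_n}\,\Phi_W$ on every unpaired marked coordinate at a cost $o(1)$. A marked pair contributes one, and a pair with one marked coordinate contributes $\sqrt{F_n}$. What remains is evaluated on the stabilizer state $\Phi_W$ and equals one. Thus

$$\chi(T)\to F^{u(T)/2}.$$

The single-tensor model is a network with one bulk vertex and with the links of $\gamma_1$ and $\gamma_2$. In unmarked replicas its tensor is a scaled random stabilizer state $\psi$. In marked replicas it is $\sqrt F\,\psi+\sqrt{1-F}\,\psi'$, with $\psi'$ standard Gaussian.

Expand every marked ket and bra. Wick's formula pairs the Gaussian factors, and (2.2) averages the rest. Each $R(T)$ then arises once for every subset of its marked pairs, namely the subset assigned to $\psi'$. If $T$ has $v$ marked pairs, its total coefficient is

$$F^{u(T)/2}\big(F+(1-F)\big)^v+o(1)=F^{u(T)/2}+o(1).$$

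The remaining edges contribute the same bounded factor $\Theta(T)$. This proves the claim.

*Step 2.* Since $\tilde m_1^0=1$, Step 1 gives $\operatorname{tr}\rho^0\to1$ in $L^2$. Stabilizer states have flat spectra, so

$$m^0_{A,2}=2^{\kappa_n}(\operatorname{tr}\rho^0)^2,\qquad\tilde m_2^0=2^{\tilde\kappa}.$$

All moments of these variables are bounded, so $\kappa_n$ and $\tilde\kappa$ are tight. By Step 1, Proposition 5.2 and uniform integrability, any subsequential limit law $(p_i')$ of $\kappa_n$ satisfies

$$\sum_ip_i'\,2^{il}=\sum_ip_i\,2^{il}=O(2^{l^2/4})\qquad\text{for all }l\ge0 .$$

These moments determine the law, by an argument in the style of Heath-Brown [HB94]. The entire function $e_j(x)=\prod_{i\ge0,\,i\ne j}(1-2^{-i}x)$ has $l$-th Taylor coefficient $O(2^{-l(l-1)/2})$. We may therefore sum its series termwise against either law, obtaining $\sum_ip_i'e_j(2^i)=\sum_ip_ie_j(2^i)$. Since $e_j(2^i)$ is nonzero exactly when $i=j$, we conclude that $p_j'=p_j$.

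*Step 3.* Fix $k$, and choose $t$ such that $\mathsf q(d)=d^{\,t}\mathsf m_k(d)$ is a polynomial. By Proposition 5.2 and uniform integrability,

$$\mathbb E\big((\tilde m_2^0)^t\,\tilde m_k-\mathsf q(\tilde m_2^0)\big)^2\to0 .$$

The left side is a fixed linear combination of mixed moments. By Step 1, the same limit holds with $m_{A,2}^0$ and $m_{A,k}$. Step 2 then gives $m_{A,k}-\mathsf m_k(2^{\kappa_n})\to0$ in probability.

Each $\nu_{d,F}$ is compactly supported, so the method of moments applies on every event $\{\kappa_n=j\}$. Tightness of $\kappa_n$ completes the proof. ∎

*Remark 5.4.* If all links have the same non-flat limiting spectrum, then $F$ decreases exponentially in the number of edges between the cuts. Hence, for fixed $\mu_1$ and $\mu_2$, the law (5.1) approaches the free product (1.1) as that region grows, although by Remark 3.4 it remains random on every fixed graph.
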